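# Exact Symmetry Reaches Its Full Cost at Polynomial Degree on Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of making polynomial features *exactly* symmetric by averaging grows with their degree and eventually saturates. Tahmasebi and Weber bound the saturation degree using the eigenvalues of the group action, by an argument that needs algebraically independent features. Features on a constrained domain satisfy polynomial relations, and these can delay saturation exponentially. We ask: *Do the eigenvalues control the saturation degree on every domain?* We prove that they do. If a finite group acts on $d$ features and all eigenvalues have order at most $q$, saturation occurs by degree $O(qd^7)$, whatever the domain and the size of the group. The dependence on $q$ is optimal. This follows from a new degree bound in invariant theory: the degree needed to generate the invariants of a finite subgroup of $GL_d(\mathbb C)$ lies between $q$ and $O(qd^7)$. In particular, it is polynomial in $d$ for every finite group of integer matrices.

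## 1 Introduction

Averaging over transformed inputs is a standard way to impose a symmetry on a model. Tahmasebi & Weber (2026a) measure its cost by *averaging complexity*, the number of group elements used. They show that approximate symmetry under a finite group $G$ costs $O(\log|G|)$ elements, while exact symmetry costs all $|G|$ once the model contains polynomial features of high enough degree. Their bound on this degree depends only on the eigenvalues of the action. For permutations of $d$ coordinates it is quadratic in $d$, although the group has $d!$ elements.

That bound comes from Molien's formula, which describes abstract symmetric powers of the feature space. These agree with the spaces of pointwise products when the features are algebraically independent. Discrete inputs, data on algebraic varieties and redundant feature maps all violate this condition. A polynomial supplied by Molien's formula may then vanish on the whole domain. Both the final cost and the degree at which it is reached can change drastically (Examples 2 and 3). Noether's theorem still bounds the degree by $|G|$, but this can be superexponential in $d$.

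This leads to our question: *On an arbitrary domain, at what degree does exact symmetry reach its full cost?* Informally, the answer is the following.

> On every domain, the averaging complexity of exact symmetry saturates by a degree that is linear in the largest order of an eigenvalue and polynomial in the number of features.

Our contributions are:

- We bound the saturation degree by $O(qd^7)$ for all finite groups and all domains. If the features have one free orbit, the cost from that degree on is exactly $|G|$.
- We determine the generation degree of the invariants of every finite complex linear group up to a polynomial factor in the dimension. To our knowledge, no polynomial bound was known even for finite subgroups of $GL_d(\mathbb Z)$.
- We extend the Molien argument from the whole space to certain subvarieties. This gives an explicit bound that, unlike the first two results, does not use the classification of finite simple groups.

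## 2 Related Work

Averaging complexity is due to Tahmasebi & Weber (2026a), whose eigenvalue bound adapts an argument of Steinberg (2014). Later work studies sparse averaging for data augmentation (Tahmasebi et al., 2026) and at test time (Tahmasebi & Weber, 2026b).

Noether (1916) proved that invariants are generated in degree at most $|G|$. This has been improved for groups far from cyclic (Cziszter & Domokos, 2014), for instance to $|G|^{39/40}$ for simple groups of Lie type (Hegedűs et al., 2019). The latter paper asks for bounds in terms of element orders. These can be much larger than eigenvalue orders: a $d\times d$ permutation matrix can have order $e^{\Theta(\sqrt{d\log d})}$, while its eigenvalues have order at most $d$.

Göbel (1995) proved the bound $\max\{d,\binom d2\}$ for permutation representations. Derksen (2001) bounded the generation degree polynomially in the dimension and the degree needed to cut out the null cone, and it is the latter degree that we estimate. For generic orbits, Blum-Smith & Derksen (2025) prove the bound $|G|-1$, refining a result of Kollár and Tiep. Hordan et al. (2026) give degree bounds for separating invariants of point clouds.

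Our geometric argument uses the method of shrinking log canonical centers from work on effective base point freeness (Kollár, 1993; Angehrn & Siu, 1995; Kawamata, 1997). Applying such theorems directly to $\mathbb P^{d-1}/G$ requires a line bundle that descends to the quotient. This costs the least common multiple of the eigenvalue orders, which is exponential in $d$ already for $S_d$. We avoid that cost by working equivariantly on $\mathbb P^{d-1}$. Our analysis of primitive groups follows the standard route through the generalized Fitting subgroup, as in Collins (2008).

## 3 Problem Statement

### 3.1 Preliminaries, Notation, and Background

Let a finite group $G$ act on a set $\mathcal X$. Let $\mathcal F$ be a $G$-stable space of real functions on $\mathcal X$ of dimension $d\ge1$, and let $\rho$ be the representation of $G$ on $\mathcal F$. Write $\mathcal F_k$ for the span of the pointwise products of at most $k$ elements of $\mathcal F$, including constants. Put $\mathcal F_\infty=\bigcup_k\mathcal F_k$. Logarithms are in base two.

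### 3.2 Averaging Complexity and Saturation

An *averaging scheme* is a function $\omega:G\to\mathbb R$ with $\sum_g\omega(g)=1$. It acts by
$$(\mathbb E_\omega f)(x)=\sum_g\omega(g)f(g^{-1}x).$$
It is *exact* on a function space $\mathcal U$ if $\mathbb E_\omega f$ is invariant for all $f\in\mathcal U$. The smallest support size of such a scheme is $\mathsf{AC}^{\rm ex}(\mathcal U)$.

**Definition 1 (Saturation Degree).** The *saturation degree* $\kappa(\mathcal F)$ is the least $k$ such that every scheme exact on $\mathcal F_k$ is exact on $\mathcal F_\infty$.

Thus $\mathsf{AC}^{\rm ex}(\mathcal F_k)=\mathsf{AC}^{\rm ex}(\mathcal F_\infty)$ for all $k\ge\kappa(\mathcal F)$.

### 3.3 Dependence on the Domain

**Example 2.** Let $S_d$ act on $\mathcal X=\{1,\dots,d\}$, and let $\mathcal F$ consist of all functions. Then $\mathcal F_k=\mathcal F$ for $k\ge1$. The cyclic shifts give an exact scheme, and spreading one indicator function uniformly needs $d$ elements. So the cost is $d$ at every positive degree. For the same faithful representation, realized by linear functions on $\mathbb R^d$, the cost reaches $d!$. On general domains, faithfulness alone therefore does not force the cost $|G|$.

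For abelian $G$ there is a simple test. If every character occurs in $\mathcal F_k\otimes\mathbb C$, Fourier inversion shows that only the uniform scheme is exact. If a character $\chi$ is missing, the nonuniform scheme $(1-\operatorname{Re}\chi)/|G|$ is exact.

**Example 3.** Let $q=3^m$, and let $\mathbb Z/q$ act on $\mathbb C^m=\mathbb R^{2m}$ with weights $1,3,\dots,3^{m-1}$. Let $\mathcal F$ be the linear functions. On $\mathcal X=\mathbb C^m$, balanced ternary expansion gives $\kappa\le m$.

Now restrict to the union of the $m$ complex coordinate axes, which leaves $\rho$ unchanged. Only the characters $j3^i$ with $|j|\le k$ occur in degree at most $k$. The residue $(q-1)/2$ is prime to $3$, so $\kappa=(3^m-1)/2$.

## 4 Main Results

### 4.1 Assumptions and Definitions

Let $\Lambda$ be the set of eigenvalues of the matrices $\rho(g)$, and let $M_\lambda$ be the largest multiplicity of $\lambda$ in any of them. Put
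$$q=\max_{\lambda\in\Lambda}\operatorname{ord}(\lambda),\qquad M=\sum_{\lambda\in\Lambda}M_\lambda ,$$
where $\operatorname{ord}$ is the order as a root of unity. The eigenvalue bound of Tahmasebi & Weber (2026a) is $M-1$.

We use the same notation for a finite group $G\le GL(V)$ with $V=\mathbb C^d$. Passing to $V^*$ does not change these quantities. We also need three degrees:

- $\beta(G,V)$ is the least $k$ such that invariants of degree at most $k$ generate the algebra $\mathbb C[V]^G$.
- $D(G,V)$ is the least $k$ such that polynomials of degree at most $k$ generate $\mathbb C[V]$ as a $\mathbb C[V]^G$-module.
- $\sigma(G,V)$ is the least $k$ such that, for each $v\ne0$, some homogeneous invariant of degree in $[1,k]$ is nonzero at $v$.

The following assumption is used only to identify the saturated cost.

**Assumption 4 (A Free Orbit).** There is a point $x\in\mathcal X$ such that, for each non-identity $g$, some $f\in\mathcal F$ has $f(gx)\neq f(x)$.

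### 4.2 Saturation at Polynomial Degree

**Theorem 5 (Saturation on Every Domain).** *There is an absolute constant $C$ such that, for all $G$, $\mathcal X$ and $\mathcal F$,*
$$\kappa(\mathcal F)\le Cqd^7 .$$
*Under Assumption 4, $\mathsf{AC}^{\rm ex}(\mathcal F_k)=|G|$ for every $k\ge Cqd^7$.*

Appendix B deduces this from the next theorem, which is proved in Appendix C.

**Theorem 6 (Eigenvalue Bound for Invariants).** *There is an absolute constant $C$ such that every finite $G\le GL_d(\mathbb C)$ satisfies $\sigma(G,V)\le Cqd^6$ and*
$$q\le\beta(G,V)\le D(G,V)+1\le Cqd^7 .$$

The main ingredient is the following explicit bound, proved in Appendix D.

**Theorem 7 (A Classification-Free Bound).** *Let $G\le GL_d(\mathbb C)$ be finite, and let $N$ be the order of its image in $PGL_d(\mathbb C)$. For every integer $1\le r\le d-1$,*
$$\sigma(G,V)\le 2^{r-1}\Big((d-1)\lceil rN^{1/r}\rceil+M\Big).$$

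If the character of the representation is rational, an eigenvalue of order $q$ occurs together with all $\varphi(q)$ of its conjugates. Hence $\varphi(q)\le d$ and $q\le 2d^2$.

**Corollary 8.** *For a representation with rational character, the saturation degree on every domain and the generation degree of the invariants are $O(d^9)$.*

This covers all finite groups of integer matrices, hence all crystallographic point groups, and every representation of a symmetric group.

**Remark 9.** Example 3 shows that the dependence on $q$ in Theorem 5 is optimal. A factor growing with $d$ is also necessary. For $(\mathbb Z/q)^{d/2}$ rotating the coordinates of $\mathbb C^{d/2}$, the test in Section 3.3 gives $\kappa=(d/2)\lfloor q/2\rfloor$. Also, $M$ itself cannot replace the upper bound in Theorem 6: the binary icosahedral group in $GL_2(\mathbb C)$ has $M=18$ and $\beta=30$.

## 5 Proof Sketch

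### 5.1 Proof Sketch for Theorems 5 and 6

Averaging commutes with multiplication by invariants. A scheme that is exact on module generators is therefore exact in every degree, whatever relations the features satisfy. This gives $\kappa\le D$, and commutative algebra gives $D\le d(\sigma-1)$.

To bound $\sigma$, we repeatedly pass to a subgroup acting on a smaller space. The loss at each step is polynomial in the ratio of the dimensions. The process stops only in dimension one or when $\log N=O(\log^2d)$. In the second case, Theorem 7 with $r$ of order $\log d$ gives a polynomial bound.

### 5.2 Proof Sketch for Theorem 7

Fix a point $x$ of projective space. Its orbit has at most $N$ points, so forms of degree about $rN^{1/r}$ confine it to a subvariety of dimension less than $r$. This yields a log canonical center $Z$ through $x$ of dimension less than $r$.

On such a center, a vanishing theorem lets us count invariants by an Euler characteristic. This count obeys the same recurrence of order $M$ as the Molien series. Hence some invariant of controlled degree is nonzero on $Z$. Either it is nonzero at $x$, or it produces a smaller center while roughly doubling the degree. The second case occurs at most $r-1$ times.

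## 6 Conclusion and Future Directions

Relations among features can change the cost of exact symmetry and delay its saturation, but never beyond degree $O(qd^7)$. We have not computed the constant or optimized the exponent, whose best value lies between $1$ and $7$. It remains open whether $O(qd)$ suffices, and whether a polynomial bound can be proved without the classification of finite simple groups.

## A Background for Proofs

### A.1 Log Canonical Centers

We follow Lazarsfeld (2004, Chapter 9). Let $\mathbb P$ be the space of lines in $V$, with $d\ge2$. A *$G$-system* is a formal product $\mathfrak a=\prod_i\mathfrak a_i^{c_i}$ with rational $c_i\ge0$, where the ideal sheaf $\mathfrak a_i$ is generated by a nonzero $G$-stable space of forms of degree $k_i$. Its *weight* is $\sum_ic_ik_i$.

For a prime divisor $E$ on a smooth projective birational model $\mu:\widetilde{\mathbb P}\to\mathbb P$, put $A(E)=1+\operatorname{ord}_EK_\mu$, where $K_\mu$ is the relative canonical divisor. The system is *log canonical* (lc) at a point $x$, closed or not, if $\operatorname{ord}_E\mathfrak a\le A(E)$ whenever $x\in\mu(E)$. If equality holds for such an $E$, then $\mu(E)$ is an *lc center* through $x$.

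**(F1) Thresholds.** Log canonicity can be tested on one log resolution. Suppose that $\mathfrak a$ is lc at a closed point $x$ and that a nonzero ideal $\mathfrak b$ vanishes at $x$. There is a largest $c\ge0$ for which $\mathfrak a\mathfrak b^c$ is lc at $x$. It is rational, and $\mathfrak a\mathfrak b^c$ has an lc center through $x$ inside the zero set of $\mathfrak b$. Blowing up $x$ shows $c\le d-1$. If $\mathfrak b$ is principal, then $c\le1$.

**(F2) Intersections** (Kawamata, 1997, Proposition 1.5). If $\mathfrak a$ is lc at $x$ and $Z,Z'$ are lc centers through $x$, then so is each component of $Z\cap Z'$ through $x$. The cited statement concerns divisors. To apply it near $x$, replace $\mathfrak a_i^{c_i}$ by $c_i/n$ times a sum of $n>c_i$ general members of the corresponding linear system. This preserves log canonicity and the centers.

**(F3) Equivariant resolution** (Kollár, 2007, Chapter 3). Finitely many nonzero $G$-stable ideals have a common $G$-equivariant log resolution obtained by smooth blow-ups. Let $\mathcal H$ be the pullback of the hyperplane class. There is an effective exceptional $\mathbb Q$-divisor $\Theta$ with $\mathcal H-\Theta$ ample. By averaging, we may take $\Theta$ to be $G$-invariant.

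**(F4) Kawamata–Viehweg vanishing.** On a smooth projective variety with canonical divisor $K$, let $L$ be an integral divisor and $B$ a $\mathbb Q$-divisor with simple normal crossing support. If $L-K-B$ is ample, then $H^i(L-\lfloor B\rfloor)=0$ for $i>0$.

### A.2 Finite Groups

**(G1)** The generalized Fitting subgroup $F^*(G)$ is the central product of the Fitting subgroup and the components, which are quasisimple. It contains its centralizer (Isaacs, 2008, Chapter 9).

**(G2)** An automorphism of a finite group has order at most the order of that group (Horoševskii; see Isaacs, 2008, Chapter 3). Elements of $S_m$ have order $2^{O(\sqrt{m\log m})}$ (Landau).

**(G3)** For large $m$, we have $\operatorname{Aut}A_m=S_m$. The only proper quasisimple cover of $A_m$ is its double cover, whose faithful irreducible representations have dimension at least $2^{m/2-2}$ (Schur).

**(G4)** By the classification, all but finitely many nonabelian simple groups are alternating or of Lie type. Let $T$ be of Lie type, with ambient algebraic group of rank $\ell$ and dimension $n\le\ell(2\ell+15)$. Let $Q$ be its field parameter, taken as the square root of the field size for Suzuki and Ree groups. With finitely many exceptions:

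- Every nontrivial irreducible complex projective representation of $T$ has dimension at least $Q^\ell/4$ (Landazuri & Seitz, 1974).
- The inner-diagonal automorphisms form a normal subgroup of $\operatorname{Aut}T$ of order at most $Q^n$ and index at most $6\log Q$ (Gorenstein et al., 1998, Chapter 2).
- Elements of that subgroup have order at most $(Q+1)^\ell Qn$. Indeed, the semisimple part lies in a torus of order at most $(Q+1)^\ell$, and the unipotent part has order at most $Qn$, as seen in the adjoint representation.

## B Proof of Theorem 5

*Proof.* Let $V=(\mathcal F\otimes\mathbb C)^*$, and apply Theorem 6 to the image of $G$ in $GL(V)$. Write $D=D(G,V)$. Pointwise multiplication gives an equivariant surjection $\mathbb C[V]\to\mathcal F_\infty\otimes\mathbb C$. It sends the polynomials of degree at most $k$ onto $\mathcal F_k\otimes\mathbb C$. Hence every $f\in\mathcal F_\infty$ can be written as
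$$f=\sum_ia_if_i,\qquad a_i\text{ invariant},\quad f_i\in\mathcal F_D\otimes\mathbb C. \tag{B.1}$$
If $\omega$ is exact on $\mathcal F_D$, then $\mathbb E_\omega f=\sum_ia_i\,\mathbb E_\omega f_i$ is invariant. So $\kappa(\mathcal F)\le D\le Cqd^7$.

Now let $x$ satisfy Assumption 4. Since $\mathcal F$ is $G$-stable, it separates the $|G|$ points of $Gx$. Some function in $\mathcal F_\infty$ therefore restricts on $Gx$ to the indicator of $x$. The $a_i$ in (B.1) are constant on $Gx$, so after taking real parts we find such a function $f$ in $\mathcal F_D$. It satisfies $(\mathbb E_\omega f)(gx)=\omega(g)$. Thus every scheme exact on $\mathcal F_D$ is uniform. ∎

## C Proof of Theorem 6

*Proof.* We use two claims, proved at the end of this section. The first is a variant of a known subgroup inequality for $\sigma$ (see Elmer & Kohls, 2014). Let $G_0$ be the group of scalars in $G$, so that $N=|G/G_0|$. Let $t$ be the largest order of an element of $G/G_0$.

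**Claim 10.** *If $V$ is irreducible, $H\le G$, and $W\neq0$ is an $H$-stable subspace, then $\sigma(G,V)\le[G:H]\,\sigma(H,W)$.*

**Claim 11.** *If $V$ is irreducible and $d\ge2$, then at least one of the following holds.*

*(a) Some $H\le G$ has a stable subspace $0\ne W\ne V$ with $[G:H]\le(d/\dim W)^4$.*

*(b) We have $\log N\le(4+o(1))\log^2d$ and $t\le d^{3+o(1)}$, where the $o(1)$ terms depend only on $d$.*

We prove $\sigma\le Cqd^6$ by induction on $d$. Passing to a subgroup, or to its image on a stable subspace, does not increase $q$. If $d=1$, then $\sigma=q$. If $V$ is reducible, we project a given nonzero vector to an irreducible summand where it remains nonzero, and use induction. In case (a), Claim 10 gives
$$\sigma(G,V)\le(d/\dim W)^4\cdot Cq(\dim W)^6\le Cqd^6 .$$

In case (b), put $z=|G_0|$. Let $\lambda$ be an eigenvalue of $g\in G$. The group $\langle g,G_0\rangle$ acts on a corresponding eigenvector through a cyclic group of order $z\operatorname{ord}(\lambda^z)$. Hence $\operatorname{ord}(\lambda^z)\le q/z$. Also $\operatorname{ord}(\lambda^z)\le t$, because $g^j$ is scalar for some $1\le j\le t$. At most $b^2$ roots of unity have order at most $b$. Therefore
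$$|\Lambda|\le z\min\{t,q/z\}^2\le qt,\qquad M\le d|\Lambda|\le qd^{4+o(1)} .$$
For large $d$, apply Theorem 7 with $r=\lceil\frac43\log d\rceil$. Then $N^{1/r}\le d^{3+o(1)}$, and so $\sigma\le qd^{16/3+o(1)}$. For bounded $d$, both $N$ and $t$ are bounded, and $r=1$ gives $\sigma=O(q)$. Case (b) does not use the induction hypothesis, so one absolute constant $C$ works throughout.

Next, let $I$ be the ideal generated by the homogeneous invariants of positive degree. Its forms of degree $\sigma$ have no common zero except the origin, so $d$ general ones form a regular sequence. The quotient by this sequence vanishes above degree $d(\sigma-1)$, and hence so does $\mathbb C[V]/I$. By the graded Nakayama lemma, $D$ is the top degree of $\mathbb C[V]/I$. Thus $D+1\le d\sigma\le Cqd^7$.

A homogeneous invariant of degree above $D+1$ lies in $\mathbb C[V]_{>0}\,I$. Averaging over $G$ expresses it through invariants of lower degree. So $\beta\le D+1$.

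Finally, take an eigenvector $v$ whose eigenvalue has order $q$. All homogeneous invariants of degrees $1,\dots,q-1$ vanish at $v$. The product of the translates of a general linear form does not. Hence $\beta\ge q$. ∎

### C.1 Proof of Claim 10

*Proof.* Let $p:V\to W$ be an $H$-equivariant projection, and let $v\ne0$. The orbit of $v$ spans $V$, so $p(g_0v)\ne0$ for some $g_0$. Choose a homogeneous $H$-invariant $f$ on $W$, of positive degree at most $\sigma(H,W)$, that is nonzero at $p(g_0v)$.

The group $G$ permutes the functions $y\mapsto f(p(gy))$, indexed by the cosets $Hg$. Their elementary symmetric polynomials are homogeneous invariants of degree at most $[G:H]\deg f$. They cannot all vanish at $v$, since one of the functions does not. ∎

### C.2 Proof of Claim 11

*Proof.* If $G$ is imprimitive, take $W$ to be a block and $H$ its stabilizer. Then (a) holds. So assume that $G$ is primitive. By Clifford's theorem, the restriction of $V$ to any normal subgroup is a multiple of one irreducible representation. In particular, abelian normal subgroups are scalar.

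Let $R$ be the Fitting subgroup, let $L_1,\dots,L_s$ be the components, and put $T_i=L_i/Z(L_i)$. The irreducible constituent of $V$ on $F^*(G)$ is faithful. It is a tensor product of representations of $R,L_1,\dots,L_s$, of dimensions $e_0,e_1,\dots,e_s$. Thus $\prod_ie_i\le d$, and $e_i\ge2$ for $i\ge1$, so $s\le\log d$.

By (G1), the centralizer of $F^*(G)$ is $G_0$. An automorphism of a perfect group that is trivial modulo the center is trivial. Hence $G/G_0$ acts faithfully on $R\times T_1\times\dots\times T_s$.

**The Fitting subgroup.** We have $Z(R)=G_0$. If $R$ had class $c\ge3$, the term $\gamma_{c-1}(R)$ of its lower central series would be abelian, normal in $G$ and noncentral. So all commutators in $R$ are scalar.

Each element of $R\setminus G_0$ is therefore conjugate to a nontrivial scalar multiple of itself, and has trace zero. Character orthogonality gives $|R/G_0|=e_0^2$. Taking determinants of commutators shows that the exponent of $R/G_0$ divides $e_0$.

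Automorphisms of $R$ that are trivial on both $G_0$ and $R/G_0$ embed in $\operatorname{Hom}(R/G_0,G_0)$. This group has order at most $e_0^2$ and exponent dividing $e_0$. Also, $R/G_0$ is generated by at most $2\log e_0$ elements. So $G$ induces at most $e_0^2\,2^{4\log^2e_0}$ automorphisms of $R$. By (G2), each has order at most $e_0^3$.

**The components.** Consider the inequalities
$$|\operatorname{Aut}T_i|\le2^{4\log^2e_i},\qquad \operatorname{ord}(\alpha)\le e_i^3\quad\text{for all }\alpha\in\operatorname{Aut}T_i. \tag{C.1}$$
For groups of Lie type, (G4) gives $\log|\operatorname{Aut}T_i|\le2\log^2e_i+O(\log e_i)$. Since $Q+1\le Q^{1.6}$ for $Q\ge2$, it also bounds the element orders by $e_i^{2.6+o(1)}$. So (C.1) holds with finitely many exceptions. By (G2) and (G3), it also holds for $T_i=A_m$ when $m$ is large and $e_i\ge2^{m^{2/3}}$.

Fix a large absolute constant $m_0$. Suppose first that no component has $T_i=A_m$ with $m\ge m_0$ and $e_i<2^{m^{2/3}}$. Then the $T_i$ violating (C.1) come from a fixed finite list. Let $c_0$ be a common multiple of the orders of the automorphism groups on that list. Accounting for permutations of the components, we get
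$$N\le s!\,c_0^s\,e_0^2\prod_{i\ge0}2^{4\log^2e_i},\qquad t\le 2^{O(\sqrt{s\log(s+1)})}\,c_0\prod_{i\ge0}e_i^3 .$$
Since $\sum_i\log e_i\le\log d$ and $s\le\log d$, this is (b).

**A large alternating component.** It remains to treat $T_1=A_m$ with $m\ge m_0$ and $e_1<2^{m^{2/3}}$. By (G3), $L_1=A_m$. Its representation is a constituent of an irreducible representation $S^\nu$ of $S_m$. We may assume $\nu_1\ge\nu'_1$, where $\nu'$ is the transposed partition. Put $u=\lceil m^{2/3}\rceil$ and $a=m-\nu_1\ge1$. Then $\dim S^\nu\le2e_1<2^{u+1}$.

If $\nu_1<3u$, the hook formula gives $\dim S^\nu\ge m!/(6u)^m>2^{u+1}$, a contradiction. So $\nu_1\ge3u$. For $j\le\min\{a,u\}$ we have
$$\dim S^\nu\ge\binom{\nu_1}{j}.$$
To see this, take a subdiagram consisting of the first row and $j$ further boxes. Place $1,\dots,j$ in the first row. Any $j$ of the other $\nu_1$ entries can then fill the lower boxes of a standard tableau, and each such tableau extends to $\nu$.

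If $a\ge u$, this bound is at least $3^u$, again a contradiction. So $a<u$, and $\nu'_1\le a+1<\nu_1$. Thus $\nu\neq\nu'$, the restriction of $S^\nu$ to $A_m$ is irreducible, and
$$e_1\ge\binom{m-a}{a}\ge m^{a/4}.$$

Let $J_1$ be the intersection of $A_m$ with the Young subgroup $S_\nu$. By Young's rule, $S^\nu$ contains the trivial character of $S_\nu$ once. It does not contain the sign character, since $\nu'$ does not dominate $\nu$. So the fixed space of $J_1$ in $S^\nu$ is one-dimensional. Moreover, $J_1$ has at most $[S_m:S_\nu]\le m^a\le e_1^4$ images under $\operatorname{Aut}A_m$.

Let $L_1,\dots,L_n$ be the $G$-conjugates of $L_1$, and choose a $G$-conjugate $J_i\le L_i$ of $J_1$ in each. Put $J=J_1\times\dots\times J_n$. By the tensor decomposition, $W=V^J$ has dimension $d/e_1^n$. It is stable under the normalizer $H$ of $J$. Every $G$-conjugate of $J$ is a product of automorphic images of the $J_i$, one in each $L_i$. Hence $[G:H]\le e_1^{4n}=(d/\dim W)^4$, which is (a). ∎

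## D Proof of Theorem 7

*Proof.* We use the following claim, proved below. It combines the recurrence used by Steinberg (2014) and Tahmasebi & Weber (2026a) with Kollár's (1993) idea of producing sections from a Hilbert polynomial that cannot have many zeros.

**Claim 12.** *Let $\mathfrak a$ be a $G$-system of weight $w$ that is lc at a closed point $x$, and let $Z$ be an lc center through $x$. Then some homogeneous invariant of degree in $[1,w+M]$ does not vanish identically on $Z$.*

Fix $v\neq0$ and put $x=[v]$. Let $k=\lceil rN^{1/r}\rceil$, so that $\binom{k+r}{r}\ge(1+k/r)^r>N$. The forms of degree $k$ vanishing on $Gx\subset\mathbb P$ form a $G$-stable space $U$ of codimension at most $N$.

An irreducible subvariety of dimension at least $r$ carries $r+1$ algebraically independent linear forms. The forms of degree $k$ therefore restrict on it to a space of dimension greater than $N$, so $U$ cannot vanish on it. Thus $U\ne0$, and the zero set of $U$ has dimension at most $r-1$.

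By (F1), we obtain a $G$-system of weight $w_0\le(d-1)k$ that is lc at $x$ and has an lc center through $x$ of dimension at most $r-1$.

Given a system $\mathfrak a$ of weight $w$ that is lc at $x$, with a center $Z$ through $x$, take $f$ from Claim 12. If $f(v)\ne0$, stop. Otherwise, (F1) gives $c\in[0,1]$ such that the $G$-system $\mathfrak a'=\mathfrak a\cdot(f)^c$ is lc at $x$ and has a center $Z'$ through $x$ inside $\{f=0\}$.

Since $f$ does not vanish identically on $Z$, the variety $Z$ is still a center of $\mathfrak a'$, and $Z\not\subset Z'$. By (F2), $\mathfrak a'$ has a center through $x$ of dimension less than $\dim Z$. Its weight $w'$ satisfies $w'+M\le2(w+M)$.

The dimension can drop at most $r-1$ times. So the process stops with an invariant that is nonzero at $v$ and has degree at most $2^{r-1}(w_0+M)$. ∎

### D.1 Proof of Claim 12

*Proof.* Put $Y=\bigcup_ggZ$, and choose $n$ such that its ideal sheaf $\mathcal I_Y$ is generated by forms of degree $n$. Take a resolution $\mu$ of $\mathfrak a$ and $\mathcal I_Y$ as in (F3). Let $\Phi$ and $\Psi$ be the effective $G$-invariant $\mathbb Q$-divisors that they define on $\widetilde{\mathbb P}$. Both $w\mathcal H-\Phi$ and $n\mathcal H-\Psi$ are nef. Call a prime divisor $E$ on $\widetilde{\mathbb P}$ *relevant* if $\mu(E)\supseteq Z$.

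**Step 1: Perturbation.** For small rational $\varepsilon,\delta>0$ and for $\eta\ge0$, set
$$B=(1-\varepsilon)\Phi+\delta\Theta+\eta\Psi-K_\mu .$$
Since $\mathfrak a$ is lc at $x$, all relevant divisors have coefficient less than $1$ when $\eta=0$ and $\delta$ is small in terms of $\varepsilon$. Some component of $\Psi$ is relevant. So there is a least $\eta>0$ at which a relevant coefficient reaches $1$, and we fix this rational value.

A relevant divisor $E$ with coefficient $1$ must occur in $\Psi$. Then $Z\subseteq\mu(E)\subseteq Y$, and so $\mu(E)=Z$. Let $S$ be the reduced sum of all these divisors and their $G$-translates. Each component of $S$ has coefficient $1$ in $B$, and $\mu(S)=Y$.

Because $\Theta\ge0$, the system $\mathfrak a^{1-\varepsilon}\mathcal I_Y^\eta$ is lc at the generic point of $Z$. Test this on a fixed divisor $E_0$ with image $Z$ and $\operatorname{ord}_{E_0}\mathfrak a=A(E_0)$. We get $\eta\le\varepsilon A(E_0)$. We may therefore choose $\varepsilon$, and then $\delta$, so that $\delta+\eta n\le1$.

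**Step 2: Vanishing.** For $k\in\mathbb Z$, define the $G$-equivariant line bundles
$$\mathcal L_k^0=\mu^*\mathcal O(k)\otimes\mathcal O(-\lfloor B\rfloor),\qquad \mathcal L_k^1=\mathcal L^0_k\otimes\mathcal O(S).$$
Since $K_{\widetilde{\mathbb P}}=K_\mu-d\mathcal H$, the class $k\mathcal H-K_{\widetilde{\mathbb P}}-B$ equals
$$\delta(\mathcal H-\Theta)+(1-\varepsilon)(w\mathcal H-\Phi)+\eta(n\mathcal H-\Psi)+\big(k+d-(1-\varepsilon)w-\delta-\eta n\big)\mathcal H .$$
For $k\ge w$, the first term is ample and the others are nef. The sum stays ample after adding $\tau S$ for small rational $\tau>0$, and $\lfloor B-\tau S\rfloor=\lfloor B\rfloor-S$. By (F4), neither line bundle has higher cohomology when $k\ge w$.

Negative coefficients of $\lfloor B\rfloor-S$ occur only on exceptional divisors. Hence $H^0(\mathcal L_k^1)$ is the space of forms of degree $k$ whose order along each $E$ is at least the coefficient of $E$ in $\lfloor B\rfloor-S$. This coefficient is zero on the components of $S$. So $H^0(\mathcal L^0_k)$ is exactly the subspace of those forms that vanish on $Y$.

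Let $\psi_g(k)$ be the trace of $g$ on the virtual representation
$$\sum_i(-1)^i\big(H^i(\mathcal L_k^1)-H^i(\mathcal L_k^0)\big),$$
and put $h(k)=|G|^{-1}\sum_g\psi_g(k)$. We have shown that
$$h(k)=\dim\{f|_Y: f\in H^0(\mathcal L^1_k)^G\}\qquad\text{for }k\ge w. \tag{D.1}$$

**Step 3: The sequence $h$ is nonzero.** Let $E$ have positive coefficient in $\lfloor B\rfloor-S$. Then $\mu(E)$ contains no component of $Y$. Otherwise a translate of $E$ would be relevant with coefficient at least $1$ in $B$, which would put $E$ in $S$.

By prime avoidance, some form $u$ of positive degree vanishes on all these finitely many sets $\mu(E)$, but on no component of $Y$. A sufficiently high power of $\prod_gg\cdot u$ is an invariant section of $\mathcal L_k^1$ for some $k\ge w$, and it is nonzero on $Y$. By (D.1), $h(k)>0$.

**Step 4: The recurrence.** The Koszul complex
$$0\to\textstyle\bigwedge^dV^*\otimes\mathcal O(-d)\to\dots\to V^*\otimes\mathcal O(-1)\to\mathcal O\to0$$
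is an exact sequence of equivariant vector bundles on $\mathbb P$. It remains exact after pulling back and tensoring with $\mathcal L^0_k$ or $\mathcal L_k^1$. Taking Euler characteristics and traces gives
$$\sum_{i=0}^d(-1)^i\operatorname{Tr}\big(g\mid\textstyle\bigwedge^iV^*\big)\,\psi_g(k-i)=0\qquad\text{for all }k\in\mathbb Z.$$
Let $\mathsf T$ be the shift $(\mathsf T\psi)(k)=\psi(k-1)$. The identity says that $\det(1-\mathsf Tg\mid V^*)$ annihilates $\psi_g$. For every $g$, this polynomial divides
$$\Delta(\mathsf T)=\prod_{\lambda\in\Lambda}(1-\lambda\mathsf T)^{M_\lambda}.$$
Hence $\Delta(\mathsf T)h=0$.

The polynomial $\Delta$ has degree $M$ and nonzero constant term. If $h$ vanished at $M$ consecutive integers, it would therefore vanish identically, contradicting Step 3. So $h(k)\neq0$ for some $k$ with $\lfloor w\rfloor+1\le k\le\lfloor w\rfloor+M$. By (D.1), some invariant of degree $k$ is nonzero on $Y$. Being invariant, it is nonzero on $Z$. ∎
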